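\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\product}{\operatorname{prod}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\SL}{\textup{SL}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Why the composite-step projection onto $\SL(n)$ converges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Jaap and Sander introduced a composite-step method for projecting a matrix
onto $\SL(n)$. They proved that its stationarity residual tends to zero if
the product of the singular values is at least~$1$. We prove this theorem in
a few lines, from the inequality of arithmetic and geometric means and a
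telescoping sum. The proof even shows that the squared residuals add up to
at most the squared initial distance. As complements, we show that the
iterates converge for all positive singular values, and that the distance
need not decrease if their product is below~$1$. Finally, we solve the
linear system for the derivative of the projection in closed form.
\end{abstract}

\maketitle

\section{Introduction}

Fix $n \ge 2$, and write $\SL(n)$ for the group of real $n \times n$
matrices of determinant~$1$. To find the element of $\SL(n)$ nearest to a
given matrix in the Frobenius norm, Jaap and Sander~\cite{JS} pass to the
vector $a \in \R^n_{\ge 0}$ of singular values. They then minimize the
Euclidean distance $\norm{p-a}$ over the set
\begin{equation*}
 M \coloneqq \big\{ p \in \R^n_{\ge 0} \; : \; \product(p) = 1 \big\},
 \qquad
 \product(p) \coloneqq \prod_{i=1}^n p_i,
\end{equation*}
which they call $\textup{sl}(n) \cap \R^n_{\ge 0}$. This set is closed, and
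its points have positive components. The componentwise inverse $p^{-1}$ is
normal to $M$ at $p$, and so the stationarity equations are
\begin{equation}
\label{eq:stationarity}
 p - a + \lambda p^{-1} = 0,
 \qquad
 \product(p) = 1.
\end{equation}

The main convergence result of that article \cite[Theorem~5.5]{JS} concerns
a composite-step method, which draws on work of Elser~\cite{Elser}. It says
that for $\product(a) \ge 1$ the iterates satisfy~\eqref{eq:stationarity}
in the limit. The original proof is the only one known to us. It splits each
step into a tangent and a normal part, and shows that the normal part tends
to zero. It then bounds the whole step by a multiple of the square root of
the length of the normal part. This takes the Lie exponential map of $M$,
compactness of a sublevel set, strong convexity of
$E(v) \coloneqq \sum_i \exp v_i$ on a ball, and a Lipschitz constant for the
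exponential map.

We show in Chapter~\ref{sec:composite} that all of this can be dropped. The
triangle formed by $a$ and two consecutive iterates has an angle of at least
$\pi/2$ at the newer iterate. Hence each step lowers the squared distance to
$a$ by at least its own squared length, and summing over all steps gives the
theorem. That chapter contains the complete proof, and it uses no result
of~\cite{JS}.

Summing a sufficient-decrease inequality is a standard device in
optimization. The closest instance we know is the analysis of the
generalized power method by Journ\'ee, Nesterov, Richt\'arik, and
Sepulchre~\cite[Theorem~4]{JNRS}. What we add is the observation that the
composite-step iterates themselves satisfy such an inequality, with
constant~$1$.

The remaining chapters are complements, and the proof does not depend on
them. Chapter~\ref{sec:iterates} shows that the whole sequence of iterates
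converges whenever $\product(a) > 0$, and it disproves the monotonicity
conjecture \cite[Conjecture~5.4]{JS}. Chapter~\ref{sec:derivative} gives a
direct proof of the only other theorem in~\cite{JS}, which is about the
derivative of the projection.

\tableofcontents

\section{The composite-step method}
\label{sec:composite}

\subsection{The iteration}

Let $a \in \R^n_{\ge 0}$ and $p^0 \in M$. The method
\cite[Algorithm~2]{JS} sets
\begin{equation}
\label{eq:iteration}
 p^{k+1} \coloneqq a + t^k (p^k)^{-1},
 \qquad k = 0,1,2,\dots,
\end{equation}
where $t^k \in \R$ is chosen such that $p^{k+1} \in M$.

There is exactly one such number. Indeed, $a + t (p^k)^{-1}$ is nonnegative
precisely for $t \ge -\min_i a_i p^k_i$, and on this half-line the product
of its components increases strictly and continuously from $0$ to $\infty$.
At $t = 0$ the product is $\product(a)$, and therefore
\begin{equation}
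\label{eq:sign}
 t^k \le 0
 \quad \Longleftrightarrow \quad
 \product(a) \ge 1.
\end{equation}

\subsection{Convergence of the residual}

Inserting the pair $(p^k,-t^k)$ into the first equation
of~\eqref{eq:stationarity} leaves the residual
\begin{equation}
\label{eq:residual}
 r^k \coloneqq p^k - a - t^k (p^k)^{-1} = p^k - p^{k+1}.
\end{equation}
The following is \cite[Theorem~5.5]{JS}, strengthened by an explicit bound.

\begin{theorem}
\label{thm:main}
 Let $a \in \R^n_{\ge 0}$ with $\product(a) \ge 1$, and let $p^0 \in M$.
 Then
 \begin{equation}
 \label{eq:bound}
  \sum_{k=0}^\infty \norm{r^k}^2 \le \norm{p^0 - a}^2,
 \end{equation}
 and in particular $\norm{r^k} \to 0$. If a subsequence of $(p^k)$ has a
 limit $p$, then the same subsequence of $(-t^k)$ has a limit $\lambda$,
 and $(p,\lambda)$ solves~\eqref{eq:stationarity}.
\end{theorem}

\begin{proof}
 The $n$ positive numbers $p_i^{k+1}/p_i^k$ have product~$1$. By the
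 inequality of arithmetic and geometric means, their sum is at least~$n$.
 As $t^k \le 0$, we get
 \begin{equation}
 \label{eq:angle}
  \big\langle r^k,\, p^{k+1} - a \big\rangle
  =
  \big\langle p^k - p^{k+1},\, t^k (p^k)^{-1} \big\rangle
  =
  t^k \Big( n - \sum_{i=1}^n \frac{p_i^{k+1}}{p_i^k} \Big)
  \ge 0.
 \end{equation}
 Taking squared norms in $p^k - a = r^k + (p^{k+1} - a)$ therefore yields
 \begin{equation}
 \label{eq:decrease}
  \norm{r^k}^2 \le \norm{p^k - a}^2 - \norm{p^{k+1} - a}^2,
 \end{equation}
 and summation over $k$ gives~\eqref{eq:bound}.

 Now let $p^k \to p$ along a subsequence. Then $p \in M$, because $M$ is
 closed. Along this subsequence, the first component
 of~\eqref{eq:residual} gives
 \begin{equation*}
  -t^k = p_1^k \big( a_1 - p_1^k + r_1^k \big)
  \longrightarrow
  p_1 (a_1 - p_1) \eqqcolon \lambda.
 \end{equation*}
 Passing to the limit in~\eqref{eq:residual} shows that
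 $p - a + \lambda p^{-1} = 0$.
\end{proof}

The bound~\eqref{eq:bound} also provides a rate: Among the first $N$
residuals there is one of norm at most $\norm{p^0-a}/\sqrt{N}$, in every
dimension.

\begin{remark}[Relation to earlier arguments]
 The identity $r^k = p^k - p^{k+1}$ is already used in~\cite{JS}. So is the
 quantity $\sum_i p_i^{k+1}/p_i^k - n$, which appears there as $E(v) - n$
 with $v_i = \log (p_i^{k+1}/p_i^k)$. The original proof needs a lower bound
 $c \norm{v}^2$ for it, with $c > 0$ independent of~$k$.
 In~\eqref{eq:angle} only its sign matters.

 For $\product(a) > 1$, the unit vectors $(p^k-a)/\norm{p^k-a}$ follow the
 generalized power method of~\cite{JNRS} for the gauge function of the
 convex set $\{x - a : x \in \R^n_{\ge 0},\ \product(x) \ge 1\}$.
 Inequality~\eqref{eq:bound} is a counterpart of the bound that
 \cite[Theorem~4]{JNRS} gives for the increments of such unit vectors.
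\end{remark}

\section{Convergence of the iterates}
\label{sec:iterates}

We now turn to two questions that~\cite{JS} leaves open: whether the whole
sequence $(p^k)$ converges, and what happens if $\product(a) < 1$.

\subsection{The case $\product(a) \ge 1$}

Here we combine Theorem~\ref{thm:main} with two known ideas. The stationary
points are shown to be finite in number by eliminating $p$
from~\eqref{eq:stationarity}, in the spirit of Baaijens and
Draisma~\cite{BD}. Convergence then follows by a classical argument, usually
credited to Ostrowski~\cite{Ostrowski}.

\begin{corollary}
 Under the assumptions of Theorem~\ref{thm:main}, the sequence
 $(p^k,-t^k)$ converges to a solution of~\eqref{eq:stationarity}.
\end{corollary}

\begin{proof}
 If $\product(a) = 1$, then $t^k = 0$ and $p^{k+1} = a$ for all $k$. So let
 $\product(a) > 1$. Write $z_i^+$ and $z_i^-$ for the complex roots of
 $z^2 - a_i z + \lambda$, and set
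 \begin{equation*}
  Q(\lambda)
  \coloneqq
  \prod_{s \in \{+,-\}^n} \Big( 1 - \prod_{i=1}^n z_i^{s_i} \Big).
 \end{equation*}
 This expression is symmetric in each pair $z_i^+, z_i^-$, and hence it is a
 polynomial in~$\lambda$. For $\lambda = 0$ the roots are $a_i$ and $0$, so
 that $Q(0) = 1 - \product(a) \neq 0$. Every solution $(p,\lambda)$
 of~\eqref{eq:stationarity} has $p_i \in \{z_i^+, z_i^-\}$ for all $i$, and
 thus $Q(\lambda) = 0$. Consequently there are only finitely many solutions.

 The sequence $(p^k)$ is bounded by~\eqref{eq:decrease}, and by
 Theorem~\ref{thm:main} it has only finitely many accumulation points.
 Choose $\varepsilon > 0$ such that any two of them are more than
 $3\varepsilon$ apart. For all large $k$, the iterate $p^k$ is within
 $\varepsilon$ of an accumulation point, and
 $\norm{p^k - p^{k+1}} < \varepsilon$. This point is then the same for all
 large $k$, so there is no other accumulation point. Hence $(p^k)$
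 converges, and the last assertion of Theorem~\ref{thm:main} applies to the
 whole sequence.
\end{proof}

\subsection{The case $\product(a) < 1$}

Now $t^k$ is positive, and~\eqref{eq:angle} is reversed. Jaap and Sander
conjectured that $\norm{p^k - a}$ is nevertheless nonincreasing
\cite[Conjecture~5.4]{JS}. For a counterexample, take
\begin{equation*}
 a = \big( \tfrac{7}{36}, \tfrac{7}{36}, \tfrac{1}{9} \big)^T,
 \qquad
 p^0 = \big( 4, 4, \tfrac{1}{16} \big)^T.
\end{equation*}
The point $a + \frac59 (p^0)^{-1} = (\frac13, \frac13, 9)^T$ lies in $M$,
and is therefore $p^1$. But $\norm{p^0 - a}^2 < 33$, whereas
$\norm{p^1 - a}^2 > 64$.

The convergence that they observed numerically for $0 < \product(a) < 1$
does hold. To prove it we follow the approach of Birkhoff~\cite{Birkhoff} to
positive maps, and look for a contraction in Hilbert's projective metric
\begin{equation*}
 h(p,\tilde p)
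 \coloneqq
 \max_i \log \frac{p_i}{\tilde p_i} - \min_i \log \frac{p_i}{\tilde p_i}.
\end{equation*}
The componentwise logarithm maps $(M,h)$ isometrically onto the vector space
$\{\xi \in \R^n : \sum_i \xi_i = 0\}$ with the norm
$\max_i \xi_i - \min_i \xi_i$. Hence $h$ is a complete metric on $M$, and it
induces the usual topology.

\begin{theorem}
 Let $a \in \R^n_{\ge 0}$ with $0 < \product(a) < 1$, and put
 $\theta \coloneqq 1 - \product(a)$. Then $M$ has a unique point $p^*$
 closest to $a$, and for every $p^0 \in M$
 \begin{equation*}
  h(p^{k+1}, p^*) \le \theta \, h(p^k, p^*),
  \qquad k = 0,1,2,\dots
 \end{equation*}
\end{theorem}

\begin{proof}
 Let $q = a + t p^{-1}$ and $\tilde q = a + \tilde t \tilde p^{-1}$ be the
 successors of $p, \tilde p \in M$ under~\eqref{eq:iteration}.
 By~\eqref{eq:sign} we have $t, \tilde t > 0$. The ratios $a_i/q_i$ thus lie
 in $(0,1)$, and each of them is at least their product, which is
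 $1 - \theta$. The same holds for $a_i/\tilde q_i$.

 The function $s \mapsto \log(a_i + e^s)$ has the positive and increasing
 derivative $1 - a_i/(a_i + e^s)$. We have just seen that this derivative is
 at most $\theta$ at $s = \log(t/p_i)$ and at
 $s = \log(\tilde t/\tilde p_i)$. The mean value theorem gives
 \begin{equation*}
  \log \frac{q_i}{\tilde q_i} = w_i y_i,
  \qquad \text{with} \quad
  0 < w_i \le \theta,
  \quad
  y_i \coloneqq \log \frac{t}{\tilde t} - \log \frac{p_i}{\tilde p_i}.
 \end{equation*}
 The left-hand sides add up to zero, and so
 $\min_j y_j \le 0 \le \max_j y_j$. It follows that
 $\theta \min_j y_j \le w_i y_i \le \theta \max_j y_j$ for all $i$, whence
 \begin{equation*}
  h(q,\tilde q)
  \le \theta \big( \max_j y_j - \min_j y_j \big)
  = \theta \, h(p,\tilde p).
 \end{equation*}
 In particular, the iteration has at most one fixed point. A closest point
 $p^*$ exists because $M$ is closed. Any such point
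 satisfies~\eqref{eq:stationarity} for some $\lambda$, and is therefore a
 fixed point. This proves uniqueness, and the choice $\tilde p = p^*$ proves
 the estimate.
\end{proof}

\begin{remark}
 The assumption $\product(a) > 0$ cannot simply be omitted. For $a = 0$ the
 iteration reads $p^{k+1} = (p^k)^{-1}$, which has period two unless
 $p^0 = (1,\dots,1)^T$.
\end{remark}

\section{The derivative of the projection}
\label{sec:derivative}

Let $P \in \SL(n)$ be a stationary point of the squared distance to a matrix
$A$, with multiplier~$\lambda$. Let $P = U \Sigma V^T$ be a singular value
decomposition, where $\Sigma = \diag(\sigma_1,\dots,\sigma_n)$. In
\cite[Chapter~7]{JS}, the derivative of $P$ in a direction $\delta A$ is
obtained as $U Y V^T$, where $(Y,\eta) \in \R^{n \times n} \times \R$ solves
\begin{equation}
\label{eq:sensitivity}
 \begin{aligned}
  Y + \lambda \big[ \tr(\Sigma^{-1} Y) \Sigma^{-1}
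     - \Sigma^{-1} Y^T \Sigma^{-1} \big] + \eta \Sigma^{-1} & = R, \\
  \tr(\Sigma^{-1} Y) & = 0,
 \end{aligned}
\end{equation}
with $R \coloneqq U^T \delta A \, V$. Well-posedness of this system is
\cite[Theorem~7.8]{JS}. We treat the off-diagonal entries as is done there.
For the diagonal ones, an elimination replaces the study of the range of the
operator and its orthogonal complement.

\begin{theorem}
 Suppose that $\lambda \neq \sigma_i^2$ for all $i$, that
 $\lambda \neq \pm \sigma_i \sigma_j$ for all $i \neq j$, and that
 $S \coloneqq \sum_{i=1}^n (\sigma_i^2 - \lambda)^{-1} \neq 0$.
 Then~\eqref{eq:sensitivity} has exactly one solution for every
 $R \in \R^{n \times n}$. It is given by
 \begin{equation*}
  \eta = \frac{1}{S} \sum_{i=1}^n
         \frac{\sigma_i R_{ii}}{\sigma_i^2 - \lambda},
  \qquad
  Y_{ii} = \sigma_i \frac{\sigma_i R_{ii} - \eta}{\sigma_i^2 - \lambda},
  \qquad
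  Y_{ij} = \frac{R_{ij} + c_{ij} R_{ji}}{1 - c_{ij}^2}
  \quad (i \neq j),
 \end{equation*}
 where $c_{ij} \coloneqq \lambda / (\sigma_i \sigma_j)$.
\end{theorem}

\begin{proof}
 By the second equation of~\eqref{eq:sensitivity}, the trace term can be
 deleted from the first one. For $i \neq j$ the entries $(i,j)$ and $(j,i)$
 then read $Y_{ij} - c_{ij} Y_{ji} = R_{ij}$ and
 $Y_{ji} - c_{ij} Y_{ij} = R_{ji}$. Since $c_{ij}^2 \neq 1$, they are
 equivalent to the formulas for $Y_{ij}$ and $Y_{ji}$. The entry $(i,i)$
 reads $(1 - \lambda \sigma_i^{-2}) Y_{ii} + \eta \sigma_i^{-1} = R_{ii}$,
 which is equivalent to the formula for $Y_{ii}$. With these values, the
 remaining equation $\sum_i Y_{ii}/\sigma_i = 0$ is equivalent to the
 formula for~$\eta$.
\end{proof}

\end{document}
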